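\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\allowdisplaybreaks[1]

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\ii}{\mathsf{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ls}{\lesssim}
\newcommand{\op}{\mathrm{op}}
\newcommand{\AL}{\mathtt{AL}}
\newcommand{\SB}{\mathtt{SB}}

\begin{document}

\title{A Short Proof of Edgeworth Expansions for\\ Density-Weighted Average Derivative Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cattaneo, Farrell, Jansson, and Masini obtained Edgeworth expansions for standardized and studentized versions of the kernel-based density-weighted average derivative (DWAD) estimator. Their expansions show that standard errors motivated by small bandwidth asymptotics remove a leading term from the error of the normal approximation. This paper gives a short, self-contained proof of both expansions. A one-step recursion for the characteristic function, used twice, yields a single estimate valid at all relevant frequencies. No higher moment inequality for degenerate U-statistics is needed, and studentization requires no further Fourier analysis. The proof dispenses with the logarithmic factor in the bandwidth condition and replaces Cram\'er's condition by a non-lattice condition. It also shows that two constants in the original statements, and the remainder under arbitrary standardization, have to be corrected.
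\end{abstract}

\section{Introduction}

The DWAD estimator of \citet{PSS} is a standard test case for the distribution theory of two-step semiparametric procedures. It is a second-order U-statistic whose kernel depends on a bandwidth. Even when the estimator is asymptotically linear, the variance of its quadratic part can be the largest source of error in the normal approximation. The small bandwidth asymptotics of \citet{CCJ} keep track of that variance and lead to a modified standard error.

\citet{CFJM}, henceforth CFJM, justified the modification by means of two Edgeworth expansions, one for standardized and one for studentized statistics. Their proof of the first divides the frequency domain into three ranges. At low frequencies it expands the characteristic function to second order in the quadratic part. In the other two ranges it isolates a block of observations whose size depends on the frequency. Remainders are bounded by decoupling and a moment inequality of \citet{GLZ}. For the second expansion the Fourier argument is carried out again for a linearized ratio, with some steps referred to \citet{CV} and \citet{NR01}.

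This paper proves both expansions from one generic result, using two observations. First, when an observation is added to the sample, the conditional characteristic function of the resulting increment is, up to a negligible error, a \emph{linear} statistic of the earlier observations. Errors made in one step are damped geometrically in later steps, so they can be summed at all frequencies at once. Second, the event that a $t$-statistic is at most $x$ is the event that its numerator minus $x$ times its denominator is nonpositive. To the required accuracy, this difference is the numerator with a slightly different linear part, and the generic result applies to it as it stands. Apart from elementary analysis, we use only Esseen's smoothing inequality, the Hoeffding decomposition, and the third moment bound for a sample mean.

Besides CFJM, the work nearest to ours is that of \citet{NR00,NR01}, who first derived Edgeworth expansions for this estimator. Their studentized expansion, which uses the conventional standard error, is reproved here as well. For fixed kernels, one-term expansions under a non-lattice condition are due to \citet{Helmers} and \citet{JW}, among others; the variance of the quadratic part is negligible in that case. The bounds of \citet{BJZ} and \citet{JLWZ} allow kernels to vary with the sample size. They count the variance of the quadratic part as error, whereas here its effect has to be identified.

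Several of our devices are borrowed. The recursion is the telescoping argument of \citet{Lindeberg}, in a form familiar from martingale limit theory \citep[e.g.,][]{Bolthausen}. Martingale differences and conditioning on subsamples were used for nonlinear statistics by \citet{Friedrich} and \citet{vanZwet}. Our operator norm condition is akin to the conditions of \citet{Hall} and \citet{deJong} for asymptotic normality of degenerate U-statistics. The treatment of non-lattice sums follows \citet{Esseen}, and moving the denominator across the inequality is common in work on studentized statistics \citep[e.g.,][]{WJZ}. What we add is the twofold use of the recursion, which gives the uniform estimate \eqref{eq:main}, and the resulting reduction of studentization to variance calculations.

Section \ref{sec:setup} states the assumptions, Section \ref{sec:first} introduces the decomposition of the estimator and the two standard errors, and Section \ref{sec:higher} gives the expansions and compares them with the statements in CFJM. Section \ref{sec:concl} concludes. The generic result is stated in Appendix \ref{app:generic} and proved in Appendix \ref{app:proof}. Appendices \ref{app:std} and \ref{app:stud} deduce the two expansions, and Appendix \ref{app:lemma} contains the kernel calculations.

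\section{Setup and Assumptions}\label{sec:setup}

Let $Z_i=(Y_i,X_i')'$, $1\le i\le n$, be independent copies of $Z=(Y,X')'$, where $Y$ is scalar and $X\in\R^d$ has density $f$. Put $g(X):=\E[Y|X]$, $v(X):=\E[Y^2|X]$, and $e:=fg$. The results concern one linear combination of the components of the DWAD. We therefore fix a nonzero $\mathsf{v}\in\R^d$, write $D:=\mathsf{v}'\partial/\partial x$, and omit the subscript $\mathsf{v}$ used by CFJM. The parameter and its estimator are
\[
\theta:=\E[f(X)Dg(X)],\qquad \widehat\theta:=\binom n2^{-1}\sum_{i<j}u_{ij},\qquad
u_{ij}:=-h^{-d-1}(DK)\Big(\frac{X_i-X_j}{h}\Big)(Y_i-Y_j),
\]
where $K$ is a kernel and $h$ is a bandwidth. The following assumptions refer to the same integer $P\ge2$.

\begin{assumption}\label{A:dgp}
The distribution of $Z$ has the following properties:
\begin{enumerate}[(a)]
\item $\E[|Y|^3]<\infty$;
\item $g$ is differentiable, and $f$ and $e$ have bounded derivatives of orders $0,\dots,P+1$;
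\item $vf$ is bounded and has a bounded continuous gradient; and
\item $\psi(Z):=2[De(X)-YDf(X)-\theta]$ is non-lattice: $|\E[\exp(\ii t\psi(Z))]|<1$ for all $t\ne0$, where $\ii^2=-1$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{A:kernel}
The kernel has the following properties:
\begin{enumerate}[(a)]
\item $K$ is even and differentiable, with a bounded and integrable gradient; and
\item $\int|K(z)|(1+\|z\|^P)\dd z<\infty$, and the moments $\mu_a:=\int z^aK(z)\dd z$ satisfy $\mu_0=1$ and $\mu_a=0$ for multi-indices $a$ of order $0<[a]<P$.
\end{enumerate}
\end{assumption}

These conditions follow from Assumptions 1 and 2 of CFJM with smoothness index $S\ge P$, as imposed in their theorems. Only parts (c) and (d) of Assumption \ref{A:dgp} need comment. Part (c) holds because they take $v$ to be twice differentiable and $\partial v/\partial x$, $v\,\partial f/\partial x$, and $\E[|Y|^3|X]f(X)$ to be bounded. Part (d) is implied by Cram\'er's condition.

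\section{First-Order Distribution Theory}\label{sec:first}

Limits are taken as $n\to\infty$. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $a\ls b$ if $a\le Cb$ for some constant $C$ and all large $n$. The limit theorems recalled in this section are background and are not used in the proofs.

\subsection{Distributional Approximation}

With $\ell_i:=2(\E[u_{ij}|Z_i]-\E[u_{ij}])$ and $q_{ij}:=u_{ij}-\E[u_{ij}]-(\ell_i+\ell_j)/2$, we have
\begin{equation}\label{eq:hoeffding}
\widehat\theta-\E[\widehat\theta]=\frac1n\sum_i\ell_i+\binom n2^{-1}\sum_{i<j}q_{ij},\qquad
\omega^2:=\V[\widehat\theta]=\frac{\E[\ell_1^2]}n+\binom n2^{-1}\E[q_{12}^2].
\end{equation}
Lemma \ref{lem:moments} shows that $\E[\ell_1^2]=\sigma^2+O(h^P)$ and $h^{d+2}\E[q_{12}^2]\to\delta^2$, where
\[
\sigma^2:=\E[\psi(Z)^2]>0,\qquad \delta^2:=2\E[\V(Y|X)f(X)]\int (DK(z))^2\dd z .
\]
We work throughout under the bandwidth conditions
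\begin{equation}\label{eq:bandwidth}
nh^{2P}\to0\qquad\text{and}\qquad nh^{d+2}\to\infty .
\end{equation}
Then $n\omega^2\to\sigma^2$, and $\sqrt n(\widehat\theta-\theta)/\sigma$ is asymptotically standard normal \citep{PSS}. Standardizing by $\omega$ instead preserves asymptotic normality for much smaller bandwidths \citep{CCJ}.

\subsection{Variance Estimation}

The variance estimators suggested by asymptotic linearity and by small bandwidth asymptotics are, respectively,
\[
\widehat\vartheta_\AL^2:=\frac4{n^2}\sum_i\Big(\frac1{n-1}\sum_{j\ne i}u_{ij}-\widehat\theta\Big)^2
\qquad\text{and}\qquad
\widehat\vartheta_\SB^2:=\widehat\vartheta_\AL^2-\binom n2^{-2}\sum_{i<j}u_{ij}^2 .
\]
The first counts the variance of the quadratic part in \eqref{eq:hoeffding} twice, and the second removes the excess. When a variance estimate is not positive, the corresponding $t$-statistic may be given any real value.

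\section{Higher-Order Distribution Theory}\label{sec:higher}

The correction terms in the expansions are measured against
\[
r_n:=\sqrt nh^P+\frac1{nh^{d+2}}+\frac1{\sqrt n},
\]
so that \eqref{eq:bandwidth} says exactly that $r_n\to0$. They involve the constants
\begin{gather*}
\beta:=-2(-1)^P\sum_{[a]=P}\frac{\mu_a}{a!}\E\Big[g(X)\frac{\partial^a}{\partial x^a}Df(X)\Big],\\
\kappa_1:=\E[\psi(Z)^3],\qquad \kappa_2:=6\lim_{h\to0}\E[\psi(Z_1)\psi(Z_2)u_{12}].
\end{gather*}
The limit exists by Lemma \ref{lem:moments}.

\subsection{Standardized Statistics}

For non-random $\vartheta>0$, let $F(x):=\P[(\widehat\theta-\theta)/\vartheta\le x]$ and $\epsilon_n:=\omega^2/\vartheta^2-1$.

\begin{thm}[Standardization]\label{thm:std}
Let Assumptions \ref{A:dgp} and \ref{A:kernel} and \eqref{eq:bandwidth} hold, and let $\epsilon_n\to0$. Then
\[
\sup_{x\in\R}|F(x)-G(x)|=o(r_n)+O(\epsilon_n^2),
\]
where, with $\Phi$ and $\phi$ the standard normal distribution function and density,
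\[
G(x):=\Phi(x)-\phi(x)\Big[\frac{\sqrt nh^P\beta}{\sigma}+\frac{\epsilon_n}2x+\frac{\kappa_1+\kappa_2}{6\sqrt n\sigma^3}(x^2-1)\Big].
\]
Moreover, the supremum is $o(r_n)$ if and only if $\epsilon_n^2=o(r_n)$.
\end{thm}

The choice $\vartheta=\omega$ gives $\epsilon_n=0$. The choices $\vartheta^2=\sigma^2/n$ and $\vartheta^2=\E[\ell_1^2]/n$ both give $\epsilon_n=2\delta^2/(nh^{d+2}\sigma^2)+o(r_n)$. The remainder is therefore $o(r_n)$ for all three standardizations compared by CFJM.

\subsection{Studentized Statistics}

Let $\widehat F_\SB$ and $\widehat F_\AL$ be the distribution functions of $(\widehat\theta-\theta)/\widehat\vartheta_\SB$ and $(\widehat\theta-\theta)/\widehat\vartheta_\AL$.

\begin{thm}[Studentization]\label{thm:stud}
Let Assumptions \ref{A:dgp} and \ref{A:kernel} and \eqref{eq:bandwidth} hold, and let $\E[Y^6]<\infty$. Then
\[
\sup_{x\in\R}|\widehat F_\SB(x)-\widehat G_\SB(x)|=o(r_n)\qquad\text{and}\qquad\sup_{x\in\R}|\widehat F_\AL(x)-\widehat G_\AL(x)|=o(r_n),
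\]
where
\begin{align*}
\widehat G_\SB(x)&:=\Phi(x)-\phi(x)\Big[\frac{\sqrt nh^P\beta}{\sigma}-\frac{3\kappa_1+2\kappa_2}{6\sqrt n\sigma^3}-\frac{2\kappa_1+\kappa_2}{6\sqrt n\sigma^3}(x^2-1)\Big],\\
\widehat G_\AL(x)&:=\widehat G_\SB(x)+\frac{\delta^2}{nh^{d+2}\sigma^2}\,x\phi(x).
\end{align*}
\end{thm}

The practical conclusion of CFJM follows. For $c>0$, the interval $\widehat\theta\pm c\,\widehat\vartheta_\SB$ covers $\theta$ with probability $2\Phi(c)-1+o(r_n)$, while using $\widehat\vartheta_\AL$ adds $2\delta^2c\phi(c)/(nh^{d+2}\sigma^2)$ to that probability.

\subsection{Discussion}

Theorems \ref{thm:std} and \ref{thm:stud} correspond to Theorems 1 and 2 of CFJM, who assume in addition Cram\'er's condition and $nh^{d+2}/\log^9n\to\infty$. Our statements depart from those printed in the arXiv version of their paper in three further respects.

\begin{enumerate}[(i)]
\item Their bias constant has the opposite sign. Their proof uses $\E[\widehat\theta]-\theta=h^P\beta+o(h^P)$, and Lemma \ref{lem:moments} shows that this relation holds with the sign given here.

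\item Their formula for $\kappa_2$ lacks a factor of $6$ and has a derivative of $\eta$ in place of $\eta$. Here $\varphi:=\psi+2\theta$ and $\eta(Z_2):=\lim\E[\varphi(Z_1)u_{12}|Z_2]$, as in their notation. Substituting $\psi=\varphi-2\theta$ and using $\E[u_{12}|Z_1]\to\varphi(Z_1)/2$, our definition becomes
\[
\kappa_2=6\big(\E[\varphi(Z)\eta(Z)]-\E[\varphi(Z)^2]\theta-\V[\varphi(Z)]\theta\big).
\]
The factor of $6$ does appear in their generic expansion for U-statistics.

\item Their Theorem 1 asserts the remainder $o(r_n)$ whenever $\epsilon_n\to0$. By the last part of Theorem \ref{thm:std}, this fails if $\epsilon_n$ vanishes slowly, for instance if $\epsilon_n=r_n^{1/4}$. We prove the assertion for exactly those $\vartheta$ for which it is true.
\end{enumerate}

The first two changes are also forced. No other value of $\beta$ is compatible with our theorems when $\sqrt nh^P$ is of order $r_n$, and no other value of $\kappa_2$ is when $n^{-1/2}$ is of order $r_n$.

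\section{Conclusion}\label{sec:concl}

The standardized and studentized Edgeworth expansions for the DWAD estimator follow from one estimate for a characteristic function, and they hold under the bandwidth conditions of the classical first-order theory. The feature of the estimator that keeps the proof short is that $u_{12}$, viewed as the kernel of an integral operator, has norm $O(h^{-1})$, although its $L^2$ norm is of order $h^{-1-d/2}$. Theorem \ref{thm:generic} makes no reference to average derivatives, and may be useful for other smoothing-based statistics with this feature.

\appendix
\numberwithin{thm}{section}
\numberwithin{lem}{section}

\section{Second-Order U-Statistics with a Remainder}\label{app:generic}

Let $Z,Z_1,Z_2,\dots$ be i.i.d. For a square integrable function $a$ of $k\le3$ observations, let $\UU[a]$ be its average over all ordered $k$-tuples of distinct indices in $\{1,\dots,n\}$. For a symmetric function $w$ of two observations, let
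\[
\|w\|_\op:=\sup\big\{\|\E[w(Z_1,Z_2)a(Z_2)|Z_1]\|_2:\|a(Z)\|_2\le1\big\}.
\]
This norm is the same whether $a$ ranges over real or complex functions. Consider
\[
T:=\sum_{i}\xi_i+\sum_{i<j}w_{ij}+R,\qquad \xi_i:=\xi(Z_i),\qquad w_{ij}:=w(Z_i,Z_j),
\]
where $\E[\xi_1]=0$, $w$ is symmetric with $\E[w_{12}|Z_1]=0$, and $R$ is a mean zero U-statistic of order at most three. All of these may depend on $n$. Put $\nu(Z_1):=\E[w_{12}^2|Z_1]$, $\tau^2:=\tau_1^2+\tau_2^2$, and $\gamma:=\gamma_1+\gamma_2$, where
\[
\tau_1^2:=n\E[\xi_1^2],\qquad\tau_2^2:=\binom n2\E[w_{12}^2],\qquad
\gamma_1:=n\E[\xi_1^3],\qquad\gamma_2:=6\binom n2\E[\xi_1\xi_2w_{12}].
\]

\begin{thm}\label{thm:generic}
Let $r$ be a sequence with $n^{-1/2}\le r\to0$, let $\alpha\in(0,1/3]$ be fixed, and suppose that
\begin{enumerate}[(a)]
\item $\sqrt n\,\xi_1$ converges in $L^3$ to a non-lattice random variable with unit variance;
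\item $n^2\|\nu(Z)\|_{3/2}\ls r$ and $|\gamma_2|\ls r$; and
\item $n\|w\|_\op\ls r^{1/2+\alpha}$, $n^2\E[|w_{12}|^3]\ls r^{1+\alpha}$, and $\|R\|_2\ls r^{1+\alpha}$.
\end{enumerate}
Then
\[
\sup_{x\in\R}\big|\P[T\le x]-\bar G(x)\big|=o(r),\qquad \bar G(x):=\Phi(x/\tau)-\frac\gamma6\phi(x)(x^2-1).
\]
\end{thm}

The appendices rely on the following three classical results.

\begin{enumerate}[(F1)]
\item \emph{Smoothing inequality} \citep[Chapter 5]{Petrov}. Let $F$ be a distribution function, and let $G$ be differentiable and of bounded variation, with $G(-\infty)=0$ and $G(\infty)=1$. If $\chi_F$ and $\chi_G$ are their Fourier--Stieltjes transforms, then, for an absolute constant $C$ and every $A>0$,
\[
\sup_x|F(x)-G(x)|\le C\int_{|t|\le A}\frac{|\chi_F(t)-\chi_G(t)|}{|t|}\dd t+\frac CA\sup_x|G'(x)| .
\]

\item \emph{Hoeffding decomposition} \citep{Hoeffding,vanZwet}. We have $\UU[a]-\E[a]=\sum_{1\le|I|\le k}a_I$, where $a_I$ is a function of $(Z_i)_{i\in I}$ that integrates to zero in each argument. The terms are orthogonal, and $\|a_I\|_2$ depends only on $|I|$. The component of degree $j$, namely $\sum_{|I|=j}a_I$, has variance at most $Cn^{-j}$ times the largest second moment of a conditional expectation of $a$ given $j$ of its arguments.

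\item \emph{Marcinkiewicz--Zygmund inequality} \citep[Chapter 2]{Petrov}. If $\pi_1,\dots,\pi_n$ are i.i.d.\ with mean zero, then $\|n^{-1}\sum_i\pi_i\|_3\le Cn^{-1/2}\|\pi_1\|_3$ for an absolute constant $C$.
\end{enumerate}

\section{Proof of Theorem \ref{thm:generic}}\label{app:proof}

We first describe the argument. Let $\E_k$ denote expectation given $Z_1,\dots,Z_k$, and define
\[
T_k:=\E_k[T],\qquad S_k:=\sum_{i\le k}\xi_i,\qquad\chi:=\E[e^{\ii t\xi_1}],\qquad\Delta_k:=\E_{k-1}[e^{\ii t(T_k-T_{k-1})}]-\chi .
\]
Iterating the identity $\E_{k-1}[e^{\ii tT_k}]=e^{\ii tT_{k-1}}(\chi+\Delta_k)$ gives
\begin{equation}\label{eq:recursion}
\E_m[e^{\ii tT_k}]=\chi^{k-m}e^{\ii tT_m}+\sum_{m<j\le k}\chi^{k-j}\,\E_m[e^{\ii tT_{j-1}}\Delta_j],\qquad0\le m\le k\le n .
\end{equation}
Step 1 shows that $\Delta_k$ is nearly a linear statistic. Step 2 uses \eqref{eq:recursion} to show that $e^{\ii tT_k}$ can be replaced by $e^{\ii tS_k}$ when it is integrated against that statistic. Step 3 uses \eqref{eq:recursion} again to obtain, at all relevant frequencies,
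\begin{equation}\label{eq:main}
\E[e^{\ii tT}]=\chi^n+\binom n2\chi^{n-2}\Psi+O\big((t^2\wedge1)r^{1+\alpha}\big),\qquad
\Psi:=\E\big[e^{\ii t(\xi_1+\xi_2)}(e^{\ii tw_{12}}-1)\big].
\end{equation}
The quantities $\chi$ and $\Psi$ involve at most two observations, and Step 4 expands them.

\bigskip
\textbf{Technical Details}.
Fix $M\ge1$ and let $|t|\le M/r$, so that $|t|\le M\sqrt n$. Constants may depend on $M$, but not on $n$, $t$, or the indices. For some $c\in(0,1/4]$ and all large $n$,
\begin{equation}\label{eq:geometric}
|\chi|\le e^{-ct^2/n},\qquad\text{and hence}\qquad\frac{t^2}n\sum_{0\le j<n}|\chi|^j\ls t^2\wedge1 .
\end{equation}
For $|t|/\sqrt n$ below a small constant $s_0$, the first bound follows from (a) and Taylor's theorem. For $s_0\le|t|/\sqrt n\le M$, it holds because the characteristic function of $\sqrt n\xi_1$ converges uniformly on $[s_0,M]$ to a continuous function of modulus less than one.

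The increments of $T_k$ are $\xi_k+V_k+\rho_k$, where $V_k:=\sum_{j<k}w_{jk}$ and $\rho_k:=\E_k[R]-\E_{k-1}[R]$. By (F2), $\rho_k=\sum_{\max I=k}R_I$, so $\|\rho_k\|_2^2\le\sum_{I\ni k}\|R_I\|_2^2\le3\|R\|_2^2/n$. Therefore
\begin{equation}\label{eq:increments}
\|\xi_k\|_2\ls n^{-1/2},\qquad\|V_k\|_2\ls n^{-1/2}r^{1/2},\qquad\|\rho_k\|_2\ls n^{-1/2}r^{1+\alpha}.
\end{equation}

\medskip
\textit{Step 1: Linearizing $\Delta_k$}.
Let $b(z):=\E[e^{\ii t\xi(Z)}(e^{\ii tw(z,Z)}-1)]$ and $L_k:=\sum_{j\le k}b(Z_j)$. We claim that
\begin{equation}\label{eq:step1}
\|\Delta_k-L_{k-1}\|_1\ls\frac{t^2}n\,r^{1+\alpha}.
\end{equation}
We have $\E_{k-1}[\rho_k]=0$, and $|e^{\ii(y+\rho)}-e^{\ii y}-\ii\rho|\le|\rho|(|y|+|\rho|)$ for real $y$ and $\rho$. By \eqref{eq:increments} and the Cauchy--Schwarz inequality, deleting $\rho_k$ from the increment thus changes $\Delta_k$ by $O(t^2r^{1+\alpha}/n)$ in $L^1$. Telescoping the product $e^{\ii tV_k}=\prod_{j<k}e^{\ii tw_{jk}}$, what remains is
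\[
\E_{k-1}[e^{\ii t\xi_k}(e^{\ii tV_k}-1)]-L_{k-1}=\sum_{j<k}\E_{k-1}[(e^{\ii tw_{jk}}-1)A_j],\qquad
A_j:=e^{\ii t\xi_k}\Big(\prod_{i<j}e^{\ii tw_{ik}}-1\Big).
\]
Given $Z_k$, the variables $A_j$ and $w_{jk}$ are independent, and $\E[|A_j|^2|Z_k]\le t^2n\nu(Z_k)$. Replacing each $e^{\ii tw_{jk}}-1$ by $\ii tw_{jk}$ therefore changes the sum, in $L^1$, by at most
\[
t^2\sum_{j<k}\E[w_{jk}^2|A_j|]\le|t|^3\,\E[(n\nu(Z))^{3/2}]\ls|t|^3(r/n)^{3/2}\ls\frac{t^2}n\,r^{3/2}.
\]
Finally, $\E_{k-1}[w_{jk}A_j]$ is a function of $Z_1,\dots,Z_j$ that integrates to zero in $Z_j$, so these variables are orthogonal for different $j$. Holding $Z_1,\dots,Z_{j-1}$ fixed shows that the $j$th has $L^2$ norm at most $\|w\|_\op\|A_j\|_2\ls\|w\|_\op|t|\sqrt{r/n}$. Hence
\[
\Big\|t\sum_{j<k}\E_{k-1}[w_{jk}A_j]\Big\|_2\ls t^2\|w\|_\op\sqrt r\ls\frac{t^2}n\,r^{1+\alpha},
\]
which proves \eqref{eq:step1}.

We also need the size of $L_k$. Write $b=b_1+b_2$ with $b_1(z):=\ii t\,\E[w(z,Z)(e^{\ii t\xi(Z)}-1)]$. Then $\E[b_1(Z)]=0$, $\|b_1(Z)\|_2\le t^2\|w\|_\op\|\xi_1\|_2$, and $|b_2|\le t^2\nu$. The corresponding parts of $L_k=L_k'+L_k''$ satisfy
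\begin{equation}\label{eq:size}
\|L_k'\|_2\ls\frac{t^2}n\,r^{1/2+\alpha},\qquad\|L_k''\|_{3/2}\ls\frac{t^2}n\,r .
\end{equation}

\medskip
\textit{Step 2: Replacing $T_k$ by $S_k$}.
We claim that
\begin{equation}\label{eq:step2}
\big|\E[(e^{\ii tT_k}-e^{\ii tS_k})L_k]\big|\ls\frac{t^2}n\,r^{1+\alpha},\qquad 1\le k\le n.
\end{equation}
Let $m:=\lceil k/2\rceil$ and $H:=\E_m[e^{\ii tT_k}-e^{\ii tS_k}]$. Because $T_k$ and $S_k$ are symmetric in $Z_1,\dots,Z_k$, the expectation in \eqref{eq:step2} equals $(k/m)\E[HL_m]$. By \eqref{eq:recursion},
\[
H=\chi^{k-m}(e^{\ii tT_m}-e^{\ii tS_m})+\sum_{m<j\le k}\chi^{k-j}\,\E_m[e^{\ii tT_{j-1}}\Delta_j].
\]
Orthogonality of martingale increments and \eqref{eq:increments} give $\|T_m-S_m\|_2\ls\sqrt{mr/n}$. Since $k-m\ge m-1$, the first term has $L^2$ norm $\ls e^{-ct^2m/n}|t|\sqrt{mr/n}\ls\sqrt r$. In the sum, split $\Delta_j$ into $L_{j-1}'$ and $\Delta_j-L_{j-1}'$. By \eqref{eq:geometric}, \eqref{eq:step1}, and \eqref{eq:size}, these parts contribute $O(\sqrt r)$ in $L^2$ and $O(r)$ in $L^1$, respectively.

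Thus $H=H'+H''$ with $\|H'\|_2\ls\sqrt r$ and $\|H''\|_1\ls r$. As $|H|\le2$, we have $|H|\le|H'|+\sqrt{2|H''|}$, whence $\|H\|_2\ls r^{1/2}$ and $\|H\|_3\ls r^{1/3}$. H\"older's inequality and \eqref{eq:size} now give
\[
|\E[HL_m]|\le\|H\|_2\|L_m'\|_2+\|H\|_3\|L_m''\|_{3/2}\ls\frac{t^2}n\,(r^{1+\alpha}+r^{4/3}),
\]
which proves \eqref{eq:step2}.

\medskip
\textit{Step 3: Summing the recursion}.
Take $(m,k)=(0,n)$ in \eqref{eq:recursion}. By \eqref{eq:geometric}, \eqref{eq:step1}, and \eqref{eq:step2},
\[
\E[e^{\ii tT}]=\chi^n+\sum_{2\le j\le n}\chi^{n-j}\,\E[e^{\ii tS_{j-1}}L_{j-1}]+O\big((t^2\wedge1)r^{1+\alpha}\big).
\]
By independence, $\E[e^{\ii tS_{j-1}}L_{j-1}]=(j-1)\chi^{j-2}\Psi$. This proves \eqref{eq:main}.

\medskip
\textit{Step 4: Inversion}.
The transform of $\bar G$ is $\chi_{\bar G}(t)=e^{-\tau^2t^2/2}+\gamma(\ii t)^3e^{-t^2/2}/6$. We write $\chi^n+\binom n2\chi^{n-2}\Psi-\chi_{\bar G}$ as the sum of
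\begin{align*}
\mathcal E_1&:=\chi^n-e^{-\tau_1^2t^2/2}-\tfrac16\gamma_1(\ii t)^3e^{-t^2/2},\\
\mathcal E_2&:=e^{-\tau_1^2t^2/2}-e^{-\tau^2t^2/2}-\tfrac12\tau_2^2t^2e^{-t^2/2},\\
\mathcal E_3&:=\tbinom n2\chi^{n-2}\Psi-\big[\tfrac16\gamma_2(\ii t)^3-\tfrac12\tau_2^2t^2\big]e^{-t^2/2}.
\end{align*}
We show that each of these is $o(r)$ for fixed $t$ and is bounded in modulus by $Cr(t^2+t^4)e^{-ct^2}$. For $\mathcal E_2$ this follows from the mean value theorem, since $\tau_1\to1$ and $\tau_2^2\ls r$.

For $\mathcal E_1$, put $\chi_0:=e^{-\tau_1^2t^2/(2n)}$. Then $\chi^n-\chi_0^n$ is the product of $n^{-1}\sum_{0\le j<n}\chi^j\chi_0^{n-1-j}$ and
\[
n(\chi-\chi_0)=\tfrac16\gamma_1(\ii t)^3+O\big(n\E[|t\xi_1|^3\wedge|t\xi_1|^4]+t^4/n\big).
\]
Both terms on the right are $O(|t|^3/\sqrt n)$. For fixed $t$ the second is $o(n^{-1/2})$, because $|\sqrt n\xi_1|^3$ is uniformly integrable. The other factor is $O(e^{-ct^2})$ by \eqref{eq:geometric}, and for fixed $t$ it tends to $e^{-t^2/2}$, because $\chi/\chi_0=1+O(n^{-3/2})$.

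For $\mathcal E_3$, expanding $e^{\ii tw_{12}}$ and using $\E[w_{12}|Z_1]=0$ gives
\[
\Psi=\ii t\,\E[(e^{\ii t\xi_1}-1)(e^{\ii t\xi_2}-1)w_{12}]-\tfrac12t^2\E[w_{12}^2]+O\big(|t|^3\E[|\xi_1|\nu(Z_1)+|w_{12}|^3]\big).
\]
By H\"older's inequality, $n^2\E[|\xi_1|\nu(Z_1)]\ls r^2$. Since $|e^{\ii y}-1-\ii y|\le|y|^{3/2}$, we have $\|e^{\ii t\xi_1}-1-\ii t\xi_1\|_2\ls|t|^{3/2}n^{-3/4}$, so the first term of $\Psi$ is $(\ii t)^3\E[\xi_1\xi_2w_{12}]+O(|t|^{7/2}n^{-5/4}\|w\|_\op)$. Using (c) and $n^{-1/4}\le\sqrt r$, we obtain
\[
\tbinom n2\Psi=\tfrac16\gamma_2(\ii t)^3-\tfrac12\tau_2^2t^2+O\big((|t|^3+t^4)r^{1+\alpha}\big).
\]
The claim for $\mathcal E_3$ follows, because $|\gamma_2|+\tau_2^2\ls r$ and because $\chi^{n-2}$ is $O(e^{-ct^2})$ and tends to $e^{-t^2/2}$ for fixed $t$.

Dominated convergence and \eqref{eq:main} now yield
\[
\int_{|t|\le M/r}\frac{|\E[e^{\ii tT}]-\chi_{\bar G}(t)|}{|t|}\dd t=o(r)+O\big(r^{1+\alpha}\log(M/r)\big)=o(r).
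\]
By (F1), $\limsup_nr^{-1}\sup_x|\P[T\le x]-\bar G(x)|\le C/M$, with $C$ not depending on $M$. Letting $M\to\infty$ completes the proof.
\qed

\section{Proof of Theorem \ref{thm:std}}\label{app:std}

Let $r:=r_n$ and $\alpha:=1/(3P)$. For large $n$,
\begin{equation}\label{eq:rates}
n^{-1}\le r^2,\qquad n^{-1}h^{-d-2}\le r,\qquad h^d\le h\le r^{1/P}.
\end{equation}
By \eqref{eq:hoeffding}, $N:=(\widehat\theta-\E[\widehat\theta])/\omega$ has the form studied in Appendix \ref{app:generic}, with $\xi_i=\ell_i/(n\omega)$, $w_{ij}=\binom n2^{-1}q_{ij}/\omega$, $R=0$, and $\tau=1$. Lemma \ref{lem:moments} gives $n\omega^2\to\sigma^2$ and $\sqrt n\xi_1\to\psi(Z_1)/\sigma$ in $L^3$, as well as
\begin{align*}
n^2\|\nu(Z)\|_{3/2}&\ls n^{-1}h^{-d-2}\le r,&\sqrt n\,\gamma_j&\to\kappa_j/\sigma^3\quad(j=1,2),\\
n\|w\|_\op&\ls n^{-1/2}h^{-1}\le\sqrt{rh^d},& n^2\E[|w_{12}|^3]&\ls n^{-5/2}h^{-2d-3}\le r^2 .
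\end{align*}
Theorem \ref{thm:generic} therefore applies, and uniformly in $x$,
\begin{equation}\label{eq:N}
\P[N\le x]=\Phi(x)-\frac{\kappa_1+\kappa_2}{6\sqrt n\sigma^3}\phi(x)(x^2-1)+o(r).
\end{equation}
Also, $B:=(\E[\widehat\theta]-\theta)/\omega=\sqrt nh^P\beta/\sigma+o(r)$. Since $F(x)=\P[N\le x\vartheta/\omega-B]$ and $\vartheta/\omega=(1+\epsilon_n)^{-1/2}\to1$, it follows that
\[
F(x)=\Phi\Big(\frac x{\sqrt{1+\epsilon_n}}\Big)-\phi(x)\Big[\frac{\sqrt nh^P\beta}\sigma+\frac{\kappa_1+\kappa_2}{6\sqrt n\sigma^3}(x^2-1)\Big]+o(r).
\]
Expanding the first term in $\epsilon_n$ gives, again uniformly in $x$,
\[
F(x)-G(x)=\frac{\epsilon_n^2}8(3x-x^3)\phi(x)+O(|\epsilon_n|^3)+o(r),
\]
which proves both assertions.
\qed

\section{Proof of Theorem \ref{thm:stud}}\label{app:stud}

We keep the notation of Appendix \ref{app:std} and let $\widehat\vartheta$ be either standard error. We show below that
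\begin{equation}\label{eq:variance}
\frac{\widehat\vartheta^2}{\omega^2}=1+\mathsf m+\bar\pi+R_0-\frac{4N^2}n,
\end{equation}
where the terms have the following properties:
\begin{enumerate}[(i)]
\item $\mathsf m$ is non-random, with $\mathsf m=o(r)$ for $\widehat\vartheta_\SB$ and $\mathsf m=2\delta^2/(nh^{d+2}\sigma^2)+o(r)$ for $\widehat\vartheta_\AL$;
\item $\bar\pi$ is the average of mean zero variables $\pi_i=\pi(Z_i)$, with $\|\pi_1\|_3\ls1$ and $\E[\ell_1\pi_1]\to(3\kappa_1+2\kappa_2)/(3\sigma^2)$; and
\item $R_0$ is a mean zero U-statistic of order at most three, with $\|R_0\|_2\ls r^{1+1/(2P)}$.
\end{enumerate}
We then apply Theorem \ref{thm:generic} to $N-x(\bar\pi+R_0)/2$.

\bigskip
\textbf{Technical Details}.

\medskip
\textit{The variance estimators}.
Let $\widetilde u_{ij}:=u_{ij}-\E[u_{ij}]$. Expanding the square in $\widehat\vartheta_\AL^2$ gives
\begin{align*}
n\widehat\vartheta_\AL^2&=\frac4{n-1}\UU[\widetilde u_{12}^2]+\frac{n-2}{n-1}\UU[4\widetilde u_{12}\widetilde u_{13}]-4\omega^2N^2,\\
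n\widehat\vartheta_\SB^2&=n\widehat\vartheta_\AL^2-\frac2{n-1}\UU[u_{12}^2].
\end{align*}
Divide by $n\omega^2$. Let $1+\mathsf m$ be the total expectation of the $\UU$ terms, let $\bar\pi$ be the degree one component of the term involving $\widetilde u_{12}\widetilde u_{13}$, and let $R_0$ be the rest of the $\UU$ terms. Then \eqref{eq:variance} holds.

We have $\E[4\widetilde u_{12}\widetilde u_{13}]=\E[\ell_1^2]$, and the second moments of $u_{12}$, $\widetilde u_{12}$, and $q_{12}$ differ by $O(1)$. Comparison with \eqref{eq:hoeffding} shows that $n\omega^2\mathsf m$ is $O(1/n)$ for $\widehat\vartheta_\SB$ and is $2\E[u_{12}^2]/(n-1)+O(1/n)$ for $\widehat\vartheta_\AL$. Property (i) follows from Lemma \ref{lem:moments}(a).

Let $\zeta_i:=\E[u_{ij}\ell_j|Z_i]$, $j\neq i$. The conditional expectations of $4\widetilde u_{12}\widetilde u_{13}$ given $Z_1$, $Z_2$, and $Z_3$ are $\ell_1^2$, $2\zeta_2$, and $2\zeta_3$, so
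\[
\pi_i=\frac{n-2}{n-1}\cdot\frac{\ell_i^2+4\zeta_i-3\E[\ell_1^2]}{n\omega^2}.
\]
Property (ii) follows from Lemma \ref{lem:moments}(b) and $\E[Y^6]<\infty$.

For (iii), we use (F2) and Lemma \ref{lem:moments}(c). The variances of $\UU[u_{12}^2]/n$ and $\UU[\widetilde u_{12}^2]/n$ are $O(n^{-3}h^{-2d-4}+n^{-4}h^{-3d-4})$. The components of $\UU[\widetilde u_{12}\widetilde u_{13}]$ of degrees two and three are controlled by
\begin{align*}
\|\E[\widetilde u_{12}\widetilde u_{13}|Z_1,Z_2]\|_2^2&=\E[\widetilde u_{12}^2\ell_1^2]/4\ls h^{-d-2},\\
\|\E[\widetilde u_{12}\widetilde u_{13}|Z_2,Z_3]\|_2^2&\le\|\widetilde u\|_\op^2\,\E[\widetilde u_{13}^2]\ls h^{-d-4},\\
\|\widetilde u_{12}\widetilde u_{13}\|_2^2&=\E\big[(\E[\widetilde u_{12}^2|Z_1])^2\big]\ls h^{-2d-4},
\end{align*}
where the second line is obtained by holding $Z_3$ fixed. By \eqref{eq:rates},
\[
\|R_0\|_2^2\ls n^{-2}h^{-d-4}+n^{-3}h^{-2d-4}+n^{-4}h^{-3d-4}\ls r^2(h^d+n^{-1})\ls r^{2+1/P}.
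\]

\medskip
\textit{Removing the denominator}.
Let $\lambda:=\log(1/r)$, and consider the event on which $|N|\le\lambda$ and $|\bar\pi|\vee|R_0|\le\sqrt r/\lambda$. By \eqref{eq:N}, (F3), and Markov's inequality, its complement has probability at most
\[
o(r)+C\lambda^3(nr)^{-3/2}+C\lambda^2r^{1+1/P}=o(r).
\]
On this event, \eqref{eq:variance} shows that $\widehat\vartheta^2>0$ for large $n$ and that $\widehat\vartheta/\omega=1+(\mathsf m+\bar\pi+R_0)/2+O(r/\lambda^2)$, with a non-random constant. The inequality $(\widehat\theta-\theta)/\widehat\vartheta\le x$ is then the same as $N+B\le x\widehat\vartheta/\omega$. Hence, uniformly in $|x|\le\lambda$, the distribution function $\widehat F$ of the $t$-statistic satisfies
\begin{equation}\label{eq:sandwich}
\P[T(x)\le y-Cr/\lambda]-o(r)\le\widehat F(x)\le\P[T(x)\le y+Cr/\lambda]+o(r),
\end{equation}
where $T(x):=N-x(\bar\pi+R_0)/2$ and $y:=x+\mathsf mx/2-B$.

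\medskip
\textit{Applying Theorem \ref{thm:generic}}.
Let $x=x_n$ be any sequence in $[-\lambda,\lambda]$. The statistic $T(x)$ has the same $w$ as $N$, and
\[
\xi_i=\frac{\ell_i}{n\omega}-\frac{x\pi_i}{2n},\qquad R=-\frac x2R_0 .
\]
By (iii), $\|R\|_2\ls\lambda r^{1+1/(2P)}\ls r^{1+\alpha}$. Relative to Appendix \ref{app:std}, $\sqrt n\xi_1$ changes by $O(\lambda/\sqrt n)$ in $L^3$. Consequently $\gamma_1$ changes by $O(\lambda/n)$ and $\gamma_2$ by $O(\lambda\sqrt n\|w\|_\op)$, both of which are $o(n^{-1/2})$. The conditions of Theorem \ref{thm:generic} thus continue to hold, with $\sqrt n\gamma\to(\kappa_1+\kappa_2)/\sigma^3$ and
\[
\tau^2=1-\mathsf cx+O(\lambda^2/n),\qquad\mathsf c:=\frac{\E[\ell_1\pi_1]}{n\omega}=\frac{3\kappa_1+2\kappa_2+o(1)}{3\sqrt n\sigma^3}.
\]
Since $\bar G$ has a bounded derivative, \eqref{eq:sandwich} gives $\widehat F(x)=\bar G(y)+o(r)$. Moreover, $y/\tau=x-B+\mathsf mx/2+\mathsf cx^2/2+O(\lambda^3r^2)$, so Taylor's theorem yields
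\[
\widehat F(x)=\Phi(x)-\phi(x)\Big[B-\frac{\mathsf m}2x-\frac{\mathsf c}2x^2+\frac\gamma6(x^2-1)\Big]+o(r).
\]
Substituting the expressions for $B$, $\mathsf m$, $\mathsf c$, and $\gamma$ gives $\widehat F(x)=\widehat G(x)+o(r)$, where $\widehat G$ is $\widehat G_\SB$ or $\widehat G_\AL$ as appropriate. The sequence $x_n$ was arbitrary, so this holds uniformly on $[-\lambda,\lambda]$.

Finally, $\widehat G(x)=o(r)$ uniformly in $x\le-\lambda$, and for such $x$ monotonicity gives $0\le\widehat F(x)\le\widehat F(-\lambda)=o(r)$. The same argument applies to $1-\widehat G$ and $1-\widehat F$ for $x\ge\lambda$.
\qed

\section{Auxiliary Lemma}\label{app:lemma}

\begin{lem}\label{lem:moments}
Under Assumptions \ref{A:dgp} and \ref{A:kernel}, the following hold as $h\to0$, with $\zeta_1:=\E[u_{12}\ell_2|Z_1]$.
\begin{enumerate}[(a)]
\item $\E[u_{12}]=\theta+h^P\beta+o(h^P)$ and $h^{d+2}\E[u_{12}^2]\to\delta^2$.
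\item $|\ell_1-\psi(Z_1)|\ls h^P(1+|Y_1|)$ and $|\ell_1|+|\zeta_1|\ls1+|Y_1|$. The limit defining $\kappa_2$ exists, and $\E[\ell_1\ell_2q_{12}]=\E[\ell_1\zeta_1]\to\kappa_2/6$.
\item For every $p\ge1$ with $\E[|Y|^p]<\infty$,
\[
\E[u_{12}^2|Z_1]\ls h^{-d-2}(1+Y_1^2),\qquad\E[|u_{12}|^p]\ls h^{d-p(d+1)},\qquad\|u\|_\op\ls h^{-1}.
\]
The same bounds hold for $u_{12}-\E[u_{12}]$ and for $q_{12}$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $K_h:=h^{-d}K(\cdot/h)$ and $k:=DK_h$. Then $k$ is odd, $u_{12}=k(X_1-X_2)(Y_2-Y_1)$, and $\int|k|^p\ls h^{d-p(d+1)}$. Let $\mathcal C$ be the class of bounded functions on $\R^d$ with a bounded continuous gradient. For $a\in\mathcal C$, integration by parts gives $k*a=K_h*Da$. This function is bounded by $C\sup|Da|$ and tends pointwise to $Da$.

(a) Put $c(y):=\int e(x)Df(x-y)\dd x$. Since $fe$ and $D(fe)$ are integrable, $\int D(fe)=0$, and so $\theta=\int(fDe-eDf)=-2c(0)$. Also,
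\[
\E[u_{12}]=-2\E[Y_1k(X_1-X_2)]=-2\int K(z)c(hz)\dd z .
\]
For $[a]\le P$, the derivative $\partial^ac(y)=(-1)^{[a]}\int e(x)\partial^aDf(x-y)\dd x$ is bounded and continuous, because $e$ is integrable and $\partial^aDf$ is bounded. Taylor's theorem and dominated convergence give the first claim. The second follows by dominated convergence from
\[
h^{d+2}\E[u_{12}^2]=2\iint(DK(z))^2\big[(vf)(x)f(x-hz)-e(x)e(x-hz)\big]\dd x\dd z .
\]

(b) For $a,b\in\mathcal C$,
\begin{equation}\label{eq:convolution}
\E\big[u_{12}\{a(X_2)+b(X_2)Y_2\}\big|Z_1\big]=K_h*D(ae+bvf)(X_1)-Y_1\,K_h*D(af+be)(X_1).
\end{equation}
Taking $(a,b)=(1,0)$ shows that $\ell_1=a_h(X_1)+b_h(X_1)Y_1$, where $a_h:=2K_h*De-2\E[u_{12}]$ and $b_h:=-2K_h*Df$. Likewise $\psi(Z)=a_0(X)+b_0(X)Y$, where $a_0:=2De-2\theta$ and $b_0:=-2Df$. By Taylor's theorem and part (a), $(a_h,b_h)-(a_0,b_0)=O(h^P)$ uniformly, which gives the bounds on $\ell_1$.

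The gradients of $a_h$ and $b_h$ also converge uniformly, because $e$ and $f$ have three bounded derivatives. Applying \eqref{eq:convolution} to $(a_h,b_h)$ and to $(a_0,b_0)$ shows that $\zeta_1$ and $\E[u_{12}\psi(Z_2)|Z_1]$ are bounded by $C(1+|Y_1|)$ and have a common pointwise limit. By dominated convergence, $\E[\ell_1\zeta_1]$ and $\E[\psi(Z_1)\psi(Z_2)u_{12}]$ have a common limit. The identity $\E[\ell_1\ell_2q_{12}]=\E[\ell_1\zeta_1]$ holds because $\E[\ell_1]=0$.

(c) The first two bounds follow from $|u_{12}|^p\ls|k(X_1-X_2)|^p(|Y_1|^p+|Y_2|^p)$ and the boundedness of $f$ and $vf$. For the third, write $k_{12}:=|k(X_1-X_2)|$ and let $\|a(Z)\|_2,\|b(Z)\|_2\le1$. By the Cauchy--Schwarz inequality,
\[
\big(\E[k_{12}|Y_1a(Z_1)b(Z_2)|]\big)^2\le\E[k_{12}a(Z_1)^2]\;\E[k_{12}Y_1^2b(Z_2)^2]\le(\sup f)(\sup vf)\Big(\int|k|\Big)^2\ls h^{-2}.
\]
The same holds with $Y_2$ in place of $Y_1$, so $|\E[u_{12}a(Z_1)b(Z_2)]|\ls h^{-1}$. Finally, by (a) and (b), both $u_{12}-\E[u_{12}]$ and $q_{12}$ differ from $u_{12}$ by at most $C(1+|Y_1|+|Y_2|)$, which affects none of the three bounds.
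\end{proof}

\end{document}
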